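# The Wasserstein error in the recursive computation of an invariant distribution

Claude

*Autonomous unpublished manuscript*

Lamberton and Pagès (2002) approximate the invariant distribution $\nu$ of a diffusion by a weighted empirical measure $\nu_n$ of one Euler path with decreasing step. We find the exact order of the mean 1-Wasserstein distance between $\nu_n$ and $\nu$, in every dimension $d$ and for all steps $n^{-\alpha}$, $0<\alpha<1$. The diffusion is smooth, uniformly elliptic and mean reverting, and the noise is Gaussian. For $d\ge3$, suitable steps give the order $n^{-1/d}$, which no measure with $n$ atoms can improve. For $d\ge4$, $1/d<\alpha<2/d$ and equal weights, the error is equivalent, constant included, to that of $n$ independent draws from $\nu$. We identify the limit of the normalized error except when $d\ge5$, $\alpha=2/d$, or $d=4$, $\alpha\ge1/2$. For $d\ge5$ and $\alpha>2/d$ it is expressed through Brownian interlacements, and it is the same for every white noise with finite moments and for the diffusion itself.

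*Keywords:* almost sure central limit theorem; Brownian interlacements; Euler scheme; invariant distribution; stochastic homogenization; Wasserstein distance

## 1. Introduction

This paper determines how closely a single Euler path approximates the invariant distribution $\nu$ of the diffusion

$$dY_t=b(Y_t)dt+\sigma(Y_t)dW_t,\qquad Y_t\in\mathbb R^d. \tag{1}$$

The algorithm, due to Lamberton and Pagès (2002), is

$$X_n=X_{n-1}+\gamma_nb(X_{n-1})+\sqrt{\gamma_n}\,\sigma(X_{n-1})U_n,\qquad \nu_n=\frac1{H_n}\sum_{k=1}^n\eta_k\delta_{X_{k-1}}, \tag{2}$$

where $H_n=\eta_1+\dots+\eta_n$. We take $X_0$ and $Y_0$ deterministic. The white noise $(U_n)$ is i.i.d. and centred, with identity covariance and finite moments of all orders.

Lamberton and Pagès proved that $\nu_n\to\nu$ weakly, almost surely. They also studied $\nu_n(A\varphi)$ for one smooth function $\varphi$, where $A$ is the generator of (1). Among polynomial steps the best error is then of order $n^{-1/3}$. This does not tell us how far the computed *measure* is from $\nu$. We study the Wasserstein distance

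$$\mathcal W(\nu_n,\nu)=\sup_{f\in\mathcal L}\big(\nu_n(f)-\nu(f)\big),\qquad \mathcal L=\{f:\ f\text{ is 1-Lipschitz},\ f(0)=0\},$$

under the following hypothesis, which is in force throughout.

**Assumption (H).** *The coefficients $b$ and $\sigma$ are $C^\infty$, with bounded derivatives of every positive order. The matrix $a=\sigma\sigma^*$ is bounded and uniformly positive definite, and $(x|b(x))\le C-c|x|^2$ for some $C,c>0$.*

No reversibility or contraction property is assumed.

**Theorem 1.** *Let the noise be Gaussian and $\gamma_n=\eta_n=n^{-\alpha}$, $0<\alpha<1$. Set*

$$\theta=\min\Big\{\alpha,\ \frac1d,\ \frac{1-\alpha}{\max(2,d-2)}\Big\}.$$

*Then $\mathbb E\,\mathcal W(\nu_n,\nu)\asymp n^{-\theta}$, unless $d=4$ and $\alpha\ge1/2$, in which case $\mathbb E\,\mathcal W(\nu_n,\nu)\asymp n^{-\theta}\sqrt{\ln n}$.*

Every probability measure with $n$ atoms is at distance at least $cn^{-1/d}$ from $\nu$. The algorithm attains this order for $\alpha=1/3$ if $d=3$, for $1/4\le\alpha<1/2$ if $d=4$, and for $1/d\le\alpha\le2/d$ if $d\ge5$. In dimension three or more it therefore has the optimal order among all methods that return $n$ points, including those that are given $\nu$. Theorem 2 adds that, for $d\ge4$, $1/d<\alpha<2/d$ and equal weights, an exact independent sample does not even have a better constant.

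We now describe earlier work. For a fixed test function, constant steps were analysed by Talay (1990). The order $n^{-1/3}$ has been improved by combining several schemes (Lemaire *et al.* 2015; Pagès and Panloup 2018). Pagès and Panloup (2023) bound the Wasserstein distance from the *law* of $X_n$ to $\nu$.

Upper bounds for empirical measures of dependent data are given by Fournier and Guillin (2015) and Kloeckner (2020). In connection with ergodic simulation, see Chassagneux and Pagès (2024) and Pagès and Panloup (2026). A bound that counts one independent point per unit of time gives at best $n^{-(1-\alpha)/d}+n^{-\alpha}$ for (2), hence $n^{-1/(d+1)}$.

For independent samples, the limiting constant is studied by Dobrić and Yukich (1995), Barthe and Bordenave (2013) and Dereich *et al.* (2013). For exact diffusions on compact manifolds, the exponent $1/(d-2)$ appears in Wang and Zhu (2023). The closest work to our Theorem 3 is Mariani and Trevisan (2023). For Brownian motion on the torus, they bound the normalized transport cost from above by a constant attached to Brownian interlacements, and conjecture that the bound is sharp. We prove that, for the 1-Wasserstein distance and every diffusion satisfying (H) with $d\ge5$, a limit of this kind exists.

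*Notation.* We write $\Gamma_n^{(s)}=\sum_{k\le n}\gamma_k^s$, $\Gamma_n=\Gamma_n^{(1)}$, $\mathcal F_n=\sigma(U_1,\dots,U_n)$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $C_L=[-L/2,L/2]^d$. The transition operator from $X_{k-1}$ to $X_k$ is $Q_k$. For a signed measure of mass zero, $\|\mu\|_*=\sup_{f\in\mathcal L}\mu(f)$. The set $\mathcal L$ is compact for locally uniform convergence. The sign $\lesssim$ hides constants independent of $n$ and of the smoothing scales.

Section 2 states the limit theorems. Section 3 contains the upper bounds, and Section 4 identifies the limits. Section 5 treats the almost sure central limit theorem. Theorem 1 is completed in Section 6, and Section 7 discusses the choice of steps.

## 2. The main limit theorems

Under (H), $\nu$ is unique and has a smooth positive density $p$ and moments of all orders. The semigroup $(P_t)$ converges exponentially in every polynomially weighted supremum norm (Meyn and Tweedie 1993). Hence

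$$Gf=-\int_0^\infty\big(P_tf-\nu(f)\big)dt$$

is a bounded operator for these norms, and $AGf=f-\nu(f)$. Interior estimates for $A^*p=0$ on the balls $B(x,1/\langle x\rangle)$ show that $p$ is a Schwartz function. Lemma 2 of Lamberton and Pagès (2002), with $V=\langle x\rangle^2$, gives

$$\sup_n\mathbb E|X_n|^q<\infty\quad\text{for every }q\ge 0. \tag{3}$$

### 2.1. The limiting objects

The bias is described by

$$B\varphi=\tfrac12D^2\varphi.b^{\otimes2}+\tfrac12D^3\varphi.(b\otimes a)+\tfrac18D^4\varphi.a^{\otimes2},\qquad \mathfrak m(f)=-\int Gf\;B^*p\,dx .$$

The large-scale fluctuations are described by the centred Gaussian process $\mathcal G$ on $\mathcal L$ with covariance $\int(a\nabla Gf|\nabla Gg)\,d\nu$. We shall see that it has a continuous version if $d\le3$.

The small scales enter through a cell problem. For a signed Radon measure $\mu$ and $\zeta\in\mathbb R^d$, $|\zeta|\le1$, let

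$$D_L(\mu,\zeta)=\sup\{\mu(g):\ g\text{ Lipschitz},\ g=0\text{ outside }C_L,\ |\zeta+\nabla g|\le1\text{ a.e.}\}.$$

For a stationary random measure $\xi$ of intensity $\lambda$, set

$$h(\xi,\zeta)=\lim_{L\to\infty}L^{-d}\,\mathbb E D_L(\xi-\lambda\,dy,\zeta). \tag{4}$$

By superadditivity, the limit exists and is the supremum over $L$. In particular, $h(\xi,0)>0$ unless $\xi=\lambda\,dy$. The function $h(\xi,\cdot)$ is concave. If the law of $\xi$ is invariant under $y\mapsto-y$, it is also even, hence maximal at $0$.

Two families of random measures occur. Both are stationary, mixing and invariant under $y\mapsto-y$.

*Poisson measures.* Let $\Pi_\beta^\lambda$ be a Poisson process of intensity $\lambda$ whose points carry independent masses $(1-\beta)S^{-\beta}$, with $S$ uniform on $(0,1)$. By dilation,

$$h(\Pi^\lambda_\beta,\zeta)=\lambda^{1-1/d}h(\Pi^1_\beta,\zeta).$$

Set $\kappa_\beta=h(\Pi_\beta^1,0)$. Conditioning on the positions and using Jensen's inequality gives $0<\kappa_0\le\kappa_\beta$.

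*Interlacement measures.* Let $d\ge3$, and let $W^a$ be a Brownian motion with a constant covariance matrix $a$. The occupation measure $\mathcal I_a^\lambda$ of Brownian interlacements (Sznitman 2013) has intensity $\lambda$ and Laplace functional

$$\mathbb Ee^{-\mathcal I_a^\lambda(V)}=\exp\Big(-\lambda\int Vu\,dy\Big),\qquad u(y)=\mathbb E\exp\Big(-\int_0^\infty V(y+W^a_t)dt\Big). \tag{5}$$

The measure $t^{-2}\mathcal I_a^\lambda(t\,\cdot)$ has the law of $\mathcal I_a^{\lambda t^{d-2}}$. Therefore

$$h(\mathcal I_a^\lambda,0)=\lambda^{(d-3)/(d-2)}K(a),\qquad K(a):=h(\mathcal I_a^1,0)>0 .$$

### 2.2. Statements

**Theorem 2.** *Let the noise be Gaussian and $\gamma_n=n^{-\alpha}$, $0<\alpha<1$.*

*(a) Assume that $\eta=\gamma$, and that $d\le3$ or $\alpha<2/d$. Let $Z$ be the sum of the term $\frac{1-\alpha}{1-2\alpha}\mathfrak m$, present when $\theta=\alpha$, and the term $\sqrt{1-\alpha}\,\mathcal G$, present when $d\le3$ and $\alpha\ge1/3$. Then, in law,*

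$$n^\theta\,\mathcal W(\nu_n,\nu)\longrightarrow\sup_{f\in\mathcal L}\Big\{Z(f)+\mathbf 1_{\{\theta=1/d\}}\int p^{1-1/d}\,h(\Pi^1_\alpha,\nabla f)\,dx\Big\}. \tag{6}$$

*(b) Assume that $d\ge4$, $1/d<\alpha<2/d$ and $\eta_n=n^{-\beta}$ with $\beta\in\{0,\alpha\}$. Then*

$$n^{1/d}\,\mathcal W(\nu_n,\nu)\xrightarrow{L^1}\kappa_\beta\int p^{1-1/d}dx\in(0,\infty).$$

*The empirical measure of $n$ independent draws from $\nu$ satisfies the same statement with $\kappa_0$.*

**Theorem 3.** *Let $d\ge5$ and $\gamma_n=\eta_n=n^{-\alpha}$, $2/d<\alpha\le1$. For every white noise with finite moments of all orders,*

$$\Gamma_n^{1/(d-2)}\,\mathcal W(\nu_n,\nu)\xrightarrow{L^1}\int K(a(x))\,p(x)^{(d-3)/(d-2)}dx\in(0,\infty).$$

*The quantity $T^{1/(d-2)}\mathcal W\big(T^{-1}\int_0^T\delta_{Y_t}dt,\nu\big)$ has the same $L^1$ limit as $T\to\infty$.*

**Remark 1.** For $d=3$ and $\alpha=1/3$, the bias, the Gaussian field and the spacing of the atoms all have order $n^{-1/3}$. All three appear in (6).

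**Remark 2.** Assumption (H) is stronger than the hypotheses of Lamberton and Pagès, who allow degenerate continuous coefficients. We do not treat that case, nor Wasserstein distances of order greater than one. For $d\ge5$, $\alpha=2/d$, and for $d=4$, $\alpha\ge1/2$, we obtain the order of the error but no limit.

## 3. Upper bounds

Fix a radial, signed function $\rho\in C_c^\infty(B(0,1))$ with integral one, whose moments of orders $1,\dots,20$ vanish. Let $\psi$ be the radial vector field with $\operatorname{div}\psi=\rho-\delta_0$. It is odd, integrable and supported in the unit ball. Its Fourier transform vanishes to order $20$ at the origin. With $\rho_r=r^{-d}\rho(\cdot/r)$ and $\psi_r=r^{1-d}\psi(\cdot/r)$, we have

$$(\mu-\mu*\rho_r)(f)=\int(\nabla f|\psi_r*\mu)\,dx,\qquad \|\psi_r*g\|_{L^1}\lesssim r^{21}\|D^{20}g\|_{L^1}. \tag{7}$$

In particular, $\|\mu-\mu*\rho_r\|_*\lesssim r$ for every probability measure $\mu$. For $0<\varepsilon\le1$, set

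$$\omega(\varepsilon)=1\ \ (d\le3),\qquad \omega(\varepsilon)=\sqrt{\ln(2/\varepsilon)}\ \ (d=4),\qquad \omega(\varepsilon)=\varepsilon^{2-d/2}\ \ (d\ge5).$$

A *window* is a probability measure $\mu_n=\sum_{sn<k\le n}w_k\delta_{X_{k-1}}$, where $s\in(0,1)$ is fixed and $w_k$ is proportional to a fixed power of $k$. Windows are used only when $\alpha<1$. Steps are always $\gamma_n=n^{-\alpha}$.

**Proposition 1.** *Let $\eta=\gamma$ and $0<\alpha\le1$. For every $\delta>0$,*

$$\mathbb E\|(\nu_n-\nu)*\rho_\varepsilon\|_*\lesssim\omega(\varepsilon)\Gamma_n^{-1/2}+\varepsilon^{-\delta}\,\Gamma_n^{(3/2)}/\Gamma_n .$$

*For Gaussian noise, the last term may be replaced by $\varepsilon^{-1}\Gamma_n^{(2)}/\Gamma_n$.*

**Proposition 2.** *In the setting of Theorem 2, $\nu_n$ and every window are at mean distance $O(n^{-\theta})$ from $\nu$. Moreover, there are random functions $Z_n$, converging in law to $Z$ in $C(\mathcal L)$, such that*

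$$\lim_{M\to\infty}\limsup_n\ \mathbb E\sup_{f\in\mathcal L}\big|n^\theta(\nu_n-\nu)(f*\rho_{Mn^{-1/d}})-Z_n(f)\big|=0 .$$

*In case (b), one can take $Z_n=Z=0$.*

### 3.1. Large scales

Let $|g|_s$ and $\|g\|_s$ be the norms of $\langle x\rangle^{-q}g$ in the Hölder space $C^s$ and in the Sobolev space $H^s$. We omit $q$. It may increase at each estimate, but it never depends on $n$ or $\varepsilon$. By (3), its value does not matter.

A family of functions is *$\varepsilon$-regular* if $|f|_j\lesssim\varepsilon^{1-j}$, uniformly over the family, for each integer $j\ge1$. The main example is $\{f*\rho_\varepsilon:f\in\mathcal L\}$. Let $\mathcal H_\varepsilon$ be the Hilbert space with squared norm $\|\varphi\|_3^2+\varepsilon^{2d}\|\varphi\|_{3+d}^2$.

**Lemma 1.** *If $f$ ranges over an $\varepsilon$-regular family, then $\varphi=Gf$ satisfies, for every $\delta>0$,*

$$|\varphi|_2\lesssim1,\qquad|\varphi|_3\lesssim\varepsilon^{-\delta},\qquad|\varphi|_j\lesssim\varepsilon^{3-j}\ \ (j\ge4),\qquad\|\varphi\|_{\mathcal H_\varepsilon}\lesssim1 .$$

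*Every $\varphi\in\mathcal H_\varepsilon$ satisfies $|\varphi|_1\lesssim\omega(\varepsilon)\|\varphi\|_{\mathcal H_\varepsilon}$.*

**Proof.** Rescale $B(x,1/\langle x\rangle)$ to the unit ball. The coefficients of $A$ become uniformly smooth and uniformly elliptic. The interior Schauder and $L^2$ estimates (Gilbarg and Trudinger 1983) and the bound $|Gf|_0\lesssim|f|_0$ give

$$|Gf|_{s+2}\lesssim|f|_s\quad(s>0,\ s\notin\mathbb N),\qquad\|Gf\|_{j+2}\lesssim\|f\|_j+|f|_0\quad(j\in\mathbb N). \tag{8}$$

By interpolation, $|f|_s\lesssim\varepsilon^{1-s}$ for real $s\ge1$. The first assertions follow; for $j\ge4$, interpolate between $|\varphi|_{j-1/2}$ and $|\varphi|_{j+1/2}$. The last assertion follows from Fourier inversion and the Cauchy–Schwarz inequality, since

$$\int\langle z\rangle^{-4}(1+\varepsilon^{2d}\langle z\rangle^{2d})^{-1}dz\lesssim\omega(\varepsilon)^2.\qquad\square$$

Let $\mu_n=\sum w_k\delta_{X_{k-1}}$ be either a window or $\nu_n$ with $\eta=\gamma$. The numbers $c_k=w_k/\gamma_k$ are monotone in $k$ and are $O(1/\Gamma_n)$. Set $\bar\gamma_n=\sum w_k\gamma_k$ and

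$$N_n(\varphi)=\sum c_k\big(\varphi(X_k)-Q_k\varphi(X_{k-1})\big),\qquad R_k\varphi=\frac{Q_k\varphi-\varphi}{\gamma_k}-A\varphi .$$

As in Lamberton and Pagès (2002), we use the pathwise identity

$$\mu_n(A\varphi)=\sum c_k\big(\varphi(X_k)-\varphi(X_{k-1})\big)-N_n(\varphi)-\sum w_kR_k\varphi(X_{k-1}). \tag{9}$$

**Lemma 2.** *Let the suprema below be taken over an $\varepsilon$-regular family.*

*(a) We have $\mathbb E\sup|\mu_n(f)-\nu(f)|\lesssim\omega(\varepsilon)\Gamma_n^{-1/2}+\varepsilon^{-\delta}\sum w_k\sqrt{\gamma_k}$. For Gaussian noise, the last term may be replaced by $\bar\gamma_n/\varepsilon$.*

*(b) For Gaussian noise and a window,*

$$\mathbb E\sup\big|\mu_n(f)-\nu(f)+N_n(Gf)-\bar\gamma_n\mathfrak m(f)\big|\lesssim\Gamma_n^{-1}+\gamma_n^2\varepsilon^{-3}+\gamma_n\varepsilon^{-2}\omega(\varepsilon)\Gamma_n^{-1/2}.$$

**Proof.** Apply (9) to $\varphi=Gf$. By summation by parts and (3), the first sum has mean supremum $O(1/\Gamma_n)$.

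The functional $N_n$ is a sum of martingale increments in the Hilbert space $\mathcal H_\varepsilon^*$. Lemma 1 and (3) give

$$\mathbb E\|N_n\|^2_{\mathcal H^*_\varepsilon}\le\sum c_k^2\,\mathbb E\|\delta_{X_k}-\delta_{X_{k-1}}\|^2_{\mathcal H_\varepsilon^*}\lesssim\omega(\varepsilon)^2\sum c_k^2\gamma_k\lesssim\omega(\varepsilon)^2/\Gamma_n . \tag{10}$$

Taylor's formula gives $|R_k\varphi|_0\lesssim\sqrt{\gamma_k}\,|\varphi|_3$. For Gaussian noise, $Q_k\varphi(x)=e^{\gamma_kA_x}\varphi(x)$, where $A_x$ is $A$ with coefficients frozen at $x$, and $B\varphi(x)=\frac12A_x^2\varphi(x)$. Hence

$$|R_k\varphi|_0\lesssim\gamma_k|\varphi|_4,\qquad|R_k\varphi-\gamma_kB\varphi|_0\lesssim\gamma_k^2|\varphi|_6 . \tag{11}$$

This proves (a).

For (b), the last sum in (9) equals $\bar\gamma_n\mu_n'(B\varphi)$ up to an error of mean supremum $O(\gamma_n^2\varepsilon^{-3})$. Here $\mu_n'$ is the window with weights proportional to $w_k\gamma_k$. By Lemma 1, the functions $\varepsilon^2B\varphi$ form an $\varepsilon$-regular family. Part (a) gives

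$$\mathbb E\sup|\mu'_n(B\varphi)-\nu(B\varphi)|\lesssim\varepsilon^{-2}\big(\omega(\varepsilon)\Gamma_n^{-1/2}+\gamma_n/\varepsilon\big).$$

Finally, $\nu(B\varphi)=-\mathfrak m(f)$. $\square$

Proposition 1 is a special case of Lemma 2(a).

### 3.2. Small scales

Lemma 2 gives nothing useful below the length $\sqrt{\gamma_n}$ of one step. There we use the smoothing effect of the noise. In this subsection the noise is Gaussian, $\gamma=\gamma_n$ and $m=\lceil\gamma^{-1/2}\rceil$. All time indices are comparable to $n$.

**Lemma 3.** *For $1\le l\le m$, the conditional density $g$ of $X_{k+l}$ given $X_k=x_0$ satisfies, uniformly in $x_0$,*

$$\|D^jg\|_{L^1}\lesssim(l\gamma)^{-j/2}\quad(j\ge1),\qquad\|g\|_\infty\lesssim(l\gamma)^{-d/2}.$$

**Proof.** In the joint density of $(X_{k+1},\dots,X_{k+l})$, replace each variable $x_i$ by $x_i+ie/l$, where $e\in\mathbb R^d$. Integration over $x_1,\dots,x_{l-1}$ gives $g(x_l+e)$. Up to a constant, the logarithm of the $i$th factor is

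$$\ell_i(e)=-\tfrac12\ln\det a(y)-\tfrac12(z|a(y)^{-1}z),$$

where

$$y=x_{i-1}+\frac{(i-1)e}l,\qquad z=\frac{x_i-x_{i-1}+e/l-\gamma_{k+i}b(y)}{\sqrt{\gamma_{k+i}}}.$$

Let $\Lambda=1/(l\sqrt\gamma)\ge1/2$. Along the chain, $|\partial_e^j\ell_i(0)|\lesssim\Lambda^j(1+|U_{k+i}|^2)$.

Each factor has integral one in $x_i$ for every $e$, so the first derivatives are martingale increments. By Burkholder's inequality, their sum is $O(\sqrt l\,\Lambda)$ in every $L^q$. For $j\ge2$, the sum of the $j$th derivatives is $O(l\Lambda^j)$ in every $L^q$, hence $O((\sqrt l\,\Lambda)^j)$.

Differentiating $\exp\sum_i\ell_i(e)$ and integrating gives $\|D^jg\|_{L^1}\lesssim(\sqrt l\,\Lambda)^j=(l\gamma)^{-j/2}$. Finally, $\|g\|_\infty\le\|\partial_1\cdots\partial_dg\|_{L^1}$. $\square$

**Lemma 4.** *For a window $\mu_n$ and $r\le\gamma^{3/10}$,*

$$\mathbb E\|(\mu_n-\nu)*(\rho_r-\rho_{2r})\|_*\lesssim n^{-1/2}r^{1-d/2}+\Gamma_n^{-1/2}r^{2-\max(d,3)/2}+r\gamma .$$

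**Proof.** The field $\tilde\psi=\psi_{2r}-\psi_r$ is supported in $B(0,2r)$. It is $O(r^{1-d})$, because the singularities cancel. By (7), $\|\tilde\psi*p\|_{L^1}\lesssim r\gamma$, and it suffices to bound $\mathbb E\|\tilde\psi*\mu_n\|_{L^1}$.

Let $T_k(y)=\tilde\psi(y-X_k)$ and $\bar T_k=\mathbb E(T_k|\mathcal F_{k-m})$. By (7) and Lemma 3,

$$\|\bar T_k\|_{L^1}\lesssim r^{21}\gamma^{-5}\le r\gamma,\qquad\|\bar T_k\|_\infty\lesssim r(m\gamma)^{-d/2}.$$

Set $S=\sum w_{k+1}(T_k-\bar T_k)$. Terms whose indices differ by at least $m$ are orthogonal. For $0\le l<m$,

$$\int\langle y\rangle^{d+1}\,\mathbb E\big(|T_k-\bar T_k|\,|T_{k+l}-\bar T_{k+l}|\big)dy\lesssim r^{2-d}\tau_l,\qquad\tau_l=\min\Big\{1,\Big(\frac{r^2}{l\gamma}\Big)^{d/2}\Big\}.$$

Indeed, $|T_k||T_{k+l}|$ vanishes unless $|X_{k+l}-X_k|\le4r$. By Lemma 3, this event has probability $O(\tau_l)$ given $\mathcal F_k$. The other three products are handled by the bound on $\|\bar T\|_\infty$.

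By the Cauchy–Schwarz inequality,

$$(\mathbb E\|S\|_{L^1})^2\lesssim n^{-1}r^{2-d}\sum_{l<m}\tau_l .$$

The sum is $O(1+r^2/\gamma)$ if $d\ge3$. It is $O(1+r\sqrt{m/\gamma})=O(1+r/\gamma)$ if $d\le2$. Since $n\gamma\asymp\Gamma_n$, the lemma follows. $\square$

**Proof of Proposition 2.** Consider a window first. For $n$ large, choose $\varepsilon=2^jMn^{-1/d}$ in $(\gamma^{3/10}/2,\gamma^{3/10}]$, with $j\ge0$. This is possible because $3\alpha/10<1/d$.

Sum Lemma 4 over the dyadic scales from $Mn^{-1/d}$ to $\varepsilon/2$. The first terms add up to $O(M^{1-d/2}n^{-1/d})$ if $d\ge3$, and to $O(n^{-1/2}\ln n)=o(n^{-\theta})$ if $d\le2$. The third terms add up to $o(\gamma)$. The second terms add up to $o(\Gamma_n^{-1/2})$ if $d\le3$. If $d\ge4$, their sum and $\omega(\varepsilon)\Gamma_n^{-1/2}$ are both

$$O\big(n^{-1/d}\,n^{\alpha/2-1/d}\ln n\big)=o(n^{-1/d}).$$

The error in Lemma 2(b) is $o(n^{-\theta})$.

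Next we remove the smoothing from the main terms. We have $|G(f*\rho_\varepsilon)-Gf|_0\lesssim\varepsilon$ on $\mathcal L$, which deals with $\mathfrak m$. For $d\le3$, let $\mathcal H$ be the weighted space $H^{11/4}$. It embeds in the weighted $C^1$ space, so (10) holds in $\mathcal H^*$. By (8), $G\mathcal L$ is bounded for $\|\cdot\|_3$. By interpolation, $G:\mathcal L\to\mathcal H$ is continuous, and $G(f*\rho_\varepsilon)\to Gf$ in $\mathcal H$, uniformly on $\mathcal L$. Altogether,

$$\limsup_n n^\theta\,\mathbb E\sup_{\mathcal L}\big|(\mu_n-\nu)(f*\rho_{Mn^{-1/d}})+\mathbf 1_{\{d\le3\}}N_n(Gf)-\bar\gamma_n\mathfrak m(f)\big|\lesssim M^{-1/2}. \tag{12}$$

Taking $M=1$ gives $\mathbb E\,\mathcal W(\mu_n,\nu)\lesssim n^{-\theta}$.

To pass to $\nu_n$, with $\eta_n=n^{-\beta}$, write

$$H_n(\nu_n-\nu)=H_{\lfloor sn\rfloor}(\nu_{\lfloor sn\rfloor}-\nu)+(H_n-H_{\lfloor sn\rfloor})(\mu_n-\nu). \tag{13}$$

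Since $\theta<1-\beta$, iteration with $s=1/2$ gives $\mathbb E\,\mathcal W(\nu_n,\nu)\lesssim n^{-\theta}$.

In case (a), define $N_n$ and $\bar\gamma_n$ from $\nu_n$, and set

$$Z_n=n^\theta\big(\bar\gamma_n\mathfrak m-\mathbf 1_{\{d\le3\}}N_n\circ G\big).$$

In case (b), set $Z_n=0$; there the bias in (12) is negligible.

After multiplication by $n^\theta$, the indices $k\le sn$ contribute $O(s^{1-\beta-\theta})$ to $\nu_n-\nu$. In case (a) they contribute $O(s^{(1-\alpha)/2})$ to the martingale term. Their contribution to the bias is $O(s^{1-2\alpha})$ if $\alpha<1/2$, and $o(1)$ otherwise. The required approximation follows from (12) and (13), on letting $n\to\infty$, then $M\to\infty$, then $s\to0$.

It remains to prove that $Z_n\to Z$. For $\alpha<1/2$, we have $\bar\gamma_n\sim\frac{1-\alpha}{1-2\alpha}n^{-\alpha}$; otherwise $\bar\gamma_n=o(n^{-\theta})$. For $\varphi\in C_c^\infty$, $\sqrt{\Gamma_n}N_n(\varphi)$ differs by $o(1)$ in $L^2$ from

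$$\Gamma_n^{-1/2}\sum\sqrt{\gamma_k}\,\big(\sigma^*\nabla\varphi(X_{k-1})\big|U_k\big).$$

This converges in law to $\mathcal N(0,\nu(|\sigma^*\nabla\varphi|^2))$, by Theorem 1 and Proposition 2 of Lamberton and Pagès (2002). For $d\le3$, $\sqrt{\Gamma_n}N_n$ is bounded in $L^2(\mathcal H^*)$. Since $C_c^\infty$ is dense in $\mathcal H$ and $G\mathcal L$ is compact, $-\sqrt{\Gamma_n}N_n\circ G\to\mathcal G$ in law in $C(\mathcal L)$. $\square$

## 4. Identification of the limit

### 4.1. A homogenization result

In this subsection, $(\nu_n)$ is any sequence of random probability measures with finite first moments, and $\varepsilon=\varepsilon_n\to0$. The blow-up of $\nu_n$ at $x$ is

$$\xi_n^x(E)=\varepsilon^{-d}\nu_n(x+\varepsilon E).$$

**Proposition 3.** *Assume the following.*

*(i) There are random functions $Z_n\to Z$ in law in $C(\mathcal L)$, with $Z(0)=0$, such that*

$$\delta_M:=\limsup_n\mathbb E\sup_{\mathcal L}\big|\varepsilon^{-1}(\nu_n-\nu)(f*\rho_{M\varepsilon})-Z_n(f)\big|\to0\quad\text{as }M\to\infty .$$

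*(ii) There are stationary ergodic random measures $\xi^x$ of intensity $p(x)$, with laws measurable in $x$, such that for all non-negative $V,V'\in C_c^\infty$,*

$$\mathbb Ee^{-\xi_n^x(V)-\xi_n^{x'}(V')}\to\mathbb Ee^{-\xi^x(V)}\,\mathbb Ee^{-\xi^{x'}(V')}\quad\text{locally in measure in }(x,x').$$

*Then $\int h(\xi^x,0)dx<\infty$ and, in law,*

$$\varepsilon^{-1}\mathcal W(\nu_n,\nu)\to\sup_{f\in\mathcal L}\Big\{Z(f)+\int h(\xi^x,\nabla f(x))dx\Big\}.$$

*If $Z_n=0$, the convergence holds in $L^1$.*

The proof compares cell problems with and without a boundary condition, as in the theory of random matchings (Barthe and Bordenave 2013). We show that they agree by constructing a stationary corrector, in the spirit of stochastic homogenization (Dal Maso and Modica 1986).

Fix $M$, and associate with a measure $\xi$ the field $j=\psi_M*\xi$. The map $\xi\mapsto j$ is continuous from the vague topology to $L^1_{loc}$. If $\xi$ is stationary with finite intensity, then $j$ is stationary, integrable and centred. Define $h_M(\xi,\zeta)$ as in (4), with $\xi-\xi*\rho_M$ in place of $\xi-\lambda\,dy$. By (7), the quantity maximized is then $\int(j|\nabla g)$.

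The function $h_M(\xi,\cdot)$ is concave and non-negative. An admissible $g$ satisfies $\int|\nabla g|^2\le(1-|\zeta|^2)L^d$. Hence, for every $R$,

$$h_M(\xi,\zeta)\le R\sqrt{1-|\zeta|^2}+2\,\mathbb E\big(|j|\mathbf 1_{\{|j|>R\}}\big).$$

It follows that $h_M(\xi,\cdot)$ is continuous on the closed unit ball. For $v\in\mathbb R^d$, set

$$S_L(\xi,v)=\sup_{f\in\mathcal L}\int_{C_L}(j+v|\nabla f),\qquad h_M^*(\xi,v)=\max_{|\zeta|\le1}\big\{h_M(\xi,\zeta)+(v|\zeta)\big\}.$$

**Lemma 5.** *If $\xi$ is stationary and ergodic with finite intensity, then $\limsup_LL^{-d}\,\mathbb ES_L(\xi,v)\le h_M^*(\xi,v)$.*

**Proof.** Let $f_L$ be a measurable maximizer, and let $z$ be uniform on $C_L$ and independent of $\xi$. The pairs

$$\big(\xi(z+\cdot),\ f_L(z+\cdot)-f_L(z)\big)$$

are tight. Take a limit in law $(\xi,f)$ along a sequence realizing the upper limit. Its law is invariant under the same shifts.

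The functional $\int_{C_1}(j+v|\nabla f)$ is continuous in $(\xi,f)$, and it is dominated by an integrable function of $\xi$. Its mean under the limit law is therefore the upper limit in question. Call this number $I$.

Replace $f$ by $\mathbb E(f|\xi)$. This preserves $I$, the Lipschitz bound and the shift invariance. Now $\nabla f$ is a stationary function of $\xi$, hence ergodic. Let $\zeta$ be its mean and $\tilde f(y)=f(y)-(\zeta|y)$. By the ergodic theorem and the Arzelà–Ascoli theorem, $\sup_{C_L}|\tilde f|=o(L)$ almost surely.

Fix $t\in(0,1)$, and let $g$ be $t\tilde f$ truncated above and below at $\pm(1-t)\operatorname{dist}(\cdot,\mathbb R^d\setminus C_L)$. Then $g=0$ outside $C_L$, and $|t\zeta+\nabla g|\le1$. Moreover, $g=t\tilde f$ on $C_L$, except in a boundary layer of width $o(L)$. Since $j$ is integrable and centred,

$$h_M(\xi,t\zeta)\ge t\,\mathbb E(j|\nabla f).$$

Thus $tI\le h_M(\xi,t\zeta)+(v|t\zeta)\le h^*_M(\xi,v)$. Let $t\to1$. $\square$

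**Proof of Proposition 3.** *Step 1: a law of large numbers.* Let $\Psi(x,\xi)$ be measurable, and continuous in $\xi$. Assume that $|\Psi(x,\xi)|\le\xi(V)+w(x)$ for some non-negative $V\in C_c^\infty$ and $w\in L^1$. We claim that

$$\int\Psi(x,\xi_n^x)dx\xrightarrow{L^1}\int\mathbb E\Psi(x,\xi^x)dx . \tag{14}$$

By (ii), every subsequence has a further subsequence along which, for almost all $(x,x')$, the pair $(\xi_n^x,\xi_n^{x'})$ converges in law to an independent pair. If $\Psi$ is bounded and compactly supported in $x$, the first two moments converge, and (14) follows.

In general, multiply $\Psi$ by $\mathbf 1_{\{|x|\le R\}}$ and by a continuous cut-off of $\xi(V)$ at level $R$. The mean of the remainder tends to zero as $n\to\infty$ and then $R\to\infty$. This follows from the bounded case and the identity $\int\xi_n^x(V)dx=\int V=\int\mathbb E\xi^x(V)dx$.

In Steps 2 and 3, fix a deterministic $z\in C(\mathcal L)$, and set

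$$F_n(f)=\varepsilon^{-1}(\nu_n-\nu_n*\rho_{M\varepsilon})(f),\qquad F(f)=\int h_M(\xi^x,\nabla f(x))dx .$$

We shall prove that

$$\sup_{\mathcal L}(z+F_n)\xrightarrow{L^1}\sup_{\mathcal L}(z+F). \tag{15}$$

*Step 2: upper bound.* Let $v$ be a continuous vector field with compact support. Use (7), split $\mathbb R^d$ into cubes of side $\varepsilon L$, and average over the position of the grid. This gives

$$\sup_{\mathcal L}\Big\{F_n(f)+\int(v|\nabla f)\Big\}\le L^{-d}\int S_L(\xi_n^x,v(x))dx+o(1).$$

Apply (14), and then let $L\to\infty$ using Lemma 5. Up to an error tending to zero in $L^1$, the left-hand side is at most $\int h_M^*(\xi^x,v(x))dx$. By density, this remains true for every $v\in L^1$.

Concave duality, applied at each $x$, gives

$$F(f)=\inf_{v\in L^1}\int\big(h_M^*(\xi^x,v)-(v|\nabla f)\big)dx .$$

Integrable fields suffice because $h_M^*(\xi^x,0)\le C(M)p(x)$. Each integral on the right is a continuous function of $f\in\mathcal L$. Given $\delta>0$, compactness provides finitely many fields $v$ with the following property: for every $f$, one of the corresponding integrals is less than $\sup(z+F)+\delta-z(f)$. This proves the upper bound in (15).

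*Step 3: lower bound.* Let $f\in\mathcal L$ have a uniformly continuous gradient. Then $\|f-f*\rho_{M\varepsilon}\|_\infty=o(\varepsilon)$, so $F_n(f)\to0$.

On the cube of the grid with centre $x$, add to $f$ the function $\varepsilon g((\cdot-x)/\varepsilon)$, where $g$ is optimal for $D_L(\xi_n^x-\xi_n^x*\rho_M,\nabla f(x))$. The resulting function is $(1+o(1))$-Lipschitz and uniformly close to $f$. Normalize it to lie in $\mathcal L$, and average over the grid. We obtain

$$\sup_{\mathcal L}(z+F_n)\ge z(f)-o(1)+(1-o(1))L^{-d}\int D_L\big(\xi_n^x-\xi_n^x*\rho_M,\nabla f(x)\big)dx .$$

Apply (14) and let $L\to\infty$. This gives the lower bound $z(f)+F(f)$. Mollification and dominated convergence extend it to every $f\in\mathcal L$, which proves (15).

*Step 4: removal of $M$.* Both sides of (15) are 1-Lipschitz functions of $z$. The convergence is therefore uniform on compact sets of $C(\mathcal L)$, and $\sup(Z_n+F_n)\to\sup(Z+F)$ in law. By (7), $\|\nu-\nu*\rho_{M\varepsilon}\|_*=o(\varepsilon)$. Hence

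$$\limsup_n\mathbb E\big|\varepsilon^{-1}\mathcal W(\nu_n,\nu)-\sup(Z_n+F_n)\big|\le\delta_M .$$

It remains to compare $h_M$ with $h$. Patch together, over the grid, the maximizers of $D_L(\xi_n^x*\rho_M-p(x)dy,0)$. The resulting 1-Lipschitz functions are $O(\varepsilon L)$, so $Z_n$ tends to zero on them, uniformly in probability. Replacing $p(x)$ by $p*\rho_{M\varepsilon}(x+\varepsilon y)$ costs $o(1)$. Thus (i), (14) and Fatou's lemma give, for every $L$,

$$L^{-d}\int\mathbb ED_L\big(\xi^x*\rho_M-p(x)dy,0\big)dx\le\delta_M .$$

Functions admissible in (4) are 2-Lipschitz. Consequently,

$$\int\sup_{|\zeta|\le1}|h(\xi^x,\zeta)-h_M(\xi^x,\zeta)|dx\le2\delta_M .$$

Let $M\to\infty$. $\square$

### 4.2. The local structure of the scheme

**Lemma 6.** *In the setting of Theorem 2, suppose that $\theta=1/d$, and write $\eta_n=n^{-\beta}$. Then (ii) holds with $\varepsilon=n^{-1/d}$ and $\xi^x=\Pi_\beta^{p(x)}$.*

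**Proof.** Note that $\varepsilon=o(\sqrt{\gamma_n})$. The point $X_k$ has mass $m_k=n\eta_{k+1}/H_n$ in $\xi_n^x$, and $m_k\to(1-\beta)s^{-\beta}$ when $k/n\to s>0$. The point $X_0$ can be ignored. Let $g_k$ be the density of $Q_k$, and set $V_k=m_kV((X_k-x)/\varepsilon)$. Then

$$\pi_k(x):=\mathbb E(1-e^{-V_k}|\mathcal F_{k-1})=\frac1n\int\big(1-e^{-m_kV(y)}\big)g_k(X_{k-1},x+\varepsilon y)\,dy\lesssim(\varepsilon/\sqrt{\gamma_n})^d .$$

We claim that, in $L^1(\mathbb P\otimes dx)$,

$$\sum_{k<n}\pi_k(x)\to\Lambda(x):=p(x)\int_0^1\!\!\int\big(1-e^{-(1-\beta)s^{-\beta}V(y)}\big)dy\,ds. \tag{16}$$

The indices $k\le s_0n$ contribute $O(s_0)$. Split the others into finitely many intervals $(sn,s'n]$ with $s'/s\le1+\delta$. On each interval, freeze $m_k$ and $g_k$ at one index $k'$, and remove the shift $\varepsilon y$. The total error is $O(\delta)+o(1)$.

The map $z\mapsto g_{k'}(z,\cdot)$ is Lipschitz into $L^1$, with constant $O(\gamma_n^{-1/2})$. Let $\mu$ be the equally weighted window on the interval. By Proposition 2,

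$$\mathbb E\Big\|\int g_{k'}(z,\cdot)(\mu-\nu)(dz)\Big\|_{L^1}\lesssim\gamma_n^{-1/2}\,\mathbb E\,\mathcal W(\mu,\nu)\lesssim\varepsilon/\sqrt{\gamma_n}\to0 .$$

Also, $\int g_{k'}(z,\cdot)\nu(dz)\to p$ in $L^1$. Letting $\delta\to0$ and then $s_0\to0$ proves (16).

The product $\prod e^{-V_k}/(1-\pi_k)$ is a martingale of mean one. Stop it just before the predictable sum $\sum\pi_k$ exceeds $\Lambda(x)+1$. It is then bounded. By (16) and $\max\pi_k\to0$, we get $\mathbb Ee^{-\xi_n^x(V)}\to e^{-\Lambda(x)}$ in measure.

For $x\ne x'$, the two rescaled test functions eventually have disjoint supports. The corresponding $\pi_k$ then add, and the same argument applies. $\square$

**Lemma 7.** *In the setting of Theorem 3, let $\varepsilon=\Gamma_n^{-1/(d-2)}$. Then (i) holds with $Z_n=0$, and (ii) holds with $\xi^x=\mathcal I_{a(x)}^{p(x)}$.*

**Proof.** Since $\alpha>2/d$, we have $\Gamma_n^{(3/2)}/\Gamma_n=o(\varepsilon^{1+\delta})$ for some $\delta>0$. Proposition 1 gives $\delta_M\lesssim M^{2-d/2}$. This proves (i). Together with (7), it also gives $\mathbb E\,\mathcal W(\nu_n,\nu)\lesssim\varepsilon$.

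For (ii), note that

$$\xi_n^x(V)=\varepsilon^{-2}\sum\gamma_kV\big((X_{k-1}-x)/\varepsilon\big).$$

We exchange $V$ for a spread-out potential that obeys a law of large numbers. This device goes back to Dyson (1957).

Let $\Delta_x=\frac12\operatorname{Tr}(a(x)D^2)$, and let $u$ be given by (5) with $a=a(x)$. Then $\Delta_xu=Vu$ and $0<c\le u\le1$. The function $1-u$ is the Green potential of $Vu$, so $|D^i(1-u)|\lesssim\langle y\rangle^{2-d-i}$. These bounds are uniform in $x$.

Take a smooth cut-off $\chi$, equal to one on $B(0,1)$ and supported in $B(0,2)$. For $M$ large, set

$$u_M=1-\chi(\cdot/M)(1-u),\qquad V_M=V-\Delta_xu_M/u_M .$$

Then $V_M$ is supported in $\{M\le|y|\le2M\}$, with $|V_M|\lesssim M^{-d}$ and $|\nabla V_M|\lesssim M^{-d-1}$. Since $\int V_Mu_M=\int Vu$,

$$\int V_M=\int Vu+O(M^{2-d}). \tag{17}$$

Let $g^x$ denote either $V_M$ or $|V_M|$. For any measurable choice of signs $s(x)$, the function

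$$z\mapsto\varepsilon^{-d}\int s(x)g^x\big((z-x)/\varepsilon\big)dx$$

has Lipschitz constant $O(1/(M\varepsilon))$. The bound on $\mathbb E\,\mathcal W(\nu_n,\nu)$ therefore yields

$$\limsup_n\int\mathbb E\Big|\xi_n^x(g^x)-p(x)\int g^x\Big|dx\lesssim1/M . \tag{18}$$

Set $\Phi(z)=u_M((z-x)/\varepsilon)$, and define $e_k$ by

$$\ln\frac{Q_k\Phi}{\Phi}(z)=\frac{\gamma_k}{\varepsilon^2}(V-V_M)\Big(\frac{z-x}\varepsilon\Big)+e_k(z,x).$$

We claim that

$$\int|e_k(z,x)|dx\le C(M)\,\varepsilon^d\big(\gamma_k\varepsilon^{-1}+\gamma_k^{3/2}\varepsilon^{-3}\big)\langle z\rangle^3. \tag{19}$$

With $t=Q_k\Phi/\Phi-1$ in place of the logarithm, this is Taylor's formula with third-order remainder. Here we use that $D^i\Phi=O(\varepsilon^{-i})$ is supported in $B(x,2M\varepsilon)$, where $a-a(x)=O(M\varepsilon)$. To pass to the logarithm, use $|\ln(1+t)-t|\le C\min(|t|,|t|^{3/2})$ for $t\ge c-1$.

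Since $\varepsilon^{d-2}\Gamma_n=1$, (19) implies

$$\int\mathbb E\sum_k|e_k(X_{k-1},x)|dx\to0. \tag{20}$$

Now consider the martingale of mean one

$$\frac{\Phi(X_i)}{\Phi(X_0)}\prod_{k\le i}\frac{\Phi}{Q_k\Phi}(X_{k-1}).$$

Stop it just before the predictable sum of the terms $\gamma_k\varepsilon^{-2}|V_M|+|e_k|$ exceeds $1+\|p\|_\infty\sup_{M,x}\|V_M\|_{L^1}$. The stopped martingale is bounded by a constant independent of $n$ and $M$.

By (18) and (20), the probability of stopping, integrated over $x$, is $O(1/M)+o(1)$. We have $\Phi(X_0)=\Phi(X_n)=1$ outside a set of $x$ of measure $O((M\varepsilon)^d)$. Apart from these two exceptions, the terminal value is

$$\exp\Big(-\xi_n^x(V)+\xi_n^x(V_M)-\sum e_k\Big).$$

From (17), (18) and (20), we deduce that for every compact set $E$,

$$\limsup_n\int_E\Big|e^{p(x)\int Vu}\,\mathbb Ee^{-\xi_n^x(V)}-1\Big|dx\le C(E)/M .$$

Let $M\to\infty$.

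For two points $x\ne x'$, use the product of the two functions $\Phi$. The two functions $\Phi-1$ eventually have disjoint supports. The main terms therefore add, and the errors obey the same bounds. $\square$

**Proof of Theorem 2.** If $\theta<1/d$, smoothing at scale $Mn^{-1/d}$ costs $o(n^{-\theta})$. Then (6) follows from Proposition 2.

If $\theta=1/d$, Proposition 2 and Lemma 6 allow us to apply Proposition 3, which gives (6). In case (b), $Z=0$, and the supremum is attained at $f=0$ because $h$ is even and concave.

For an independent sample, (ii) is the usual Poisson approximation. To check (i), note that the functions $f*\rho_r$, $f\in\mathcal L$, are bounded for the Hilbert norm $(\|\cdot\|_1^2+r^{2d}\|\cdot\|_{1+d}^2)^{1/2}$. The dual norm of $\delta_x$ is $O(r^{1-d/2}\langle x\rangle^q)$. By independence, $\mathbb E\|(\nu_n-\nu)*\rho_r\|_*\lesssim n^{-1/2}r^{1-d/2}$, so $\delta_M\lesssim M^{1-d/2}$. $\square$

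**Proof of Theorem 3.** For the scheme, combine Lemma 7 with Proposition 3. The supremum is again attained at $f=0$.

For the diffusion, replace $\Gamma_n$ by $T$. Itô's formula gives (9) without its last sum, and Itô's isometry gives (10). Hence (i) holds. In Lemma 7, use the martingale

$$\frac{\Phi(Y_t)}{\Phi(Y_0)}\exp\Big(-\int_0^t\frac{A\Phi}\Phi(Y_s)ds\Big).$$

The error per unit time in (19) is now at most $C(M)\varepsilon^{d-1}\langle z\rangle$. The rest of the proof is unchanged. $\square$

## 5. Theoretical application: the almost sure central limit theorem

Lamberton and Pagès obtained the almost sure central limit theorem by applying (2) to the Ornstein–Uhlenbeck process. The same link gives its exact Wasserstein error in dimension five or more.

**Corollary 1.** *Let $d\ge5$, and let $(U_n)$ be an $\mathbb R^d$-valued white noise with finite moments of all orders. Let $\Lambda_n$ be the probability measure proportional to $\sum_{k\le n}k^{-1}\delta_{(U_1+\dots+U_k)/\sqrt k}$. Then*

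$$(\ln n)^{1/(d-2)}\,\mathcal W\big(\Lambda_n,\mathcal N(0,I_d)\big)\xrightarrow{L^1}K(I_d)\,(2\pi)^{d/(2d-4)}\Big(\frac{d-2}{d-3}\Big)^{d/2}.$$

**Proof.** Take $b(x)=-x/2$, $\sigma=I_d$, $\alpha=1$ and $X_0=0$. Lemma 7 of Lamberton and Pagès (2002) states that $(U_1+\dots+U_k)/\sqrt k-X_k$ is $O(k^{-1/2})$ in $L^2$. The same holds for $X_k-X_{k-1}$. Hence $\mathbb E\,\mathcal W(\Lambda_n,\nu_n)=O(1/\ln n)$. Apply Theorem 3 and compute the Gaussian integral. $\square$

## 6. Rates of convergence: proof of Theorem 1

### 6.1. Upper bounds

Proposition 2 covers $d\le3$, and $d\ge4$ with $\alpha<2/d$. Otherwise, Proposition 1 and (7) give

$$\mathbb E\,\mathcal W(\nu_n,\nu)\lesssim\varepsilon+\omega(\varepsilon)\Gamma_n^{-1/2}+\varepsilon^{-1}\Gamma_n^{(2)}/\Gamma_n .$$

Choose $\varepsilon=(\ln n/\Gamma_n)^{1/2}$ if $d=4$, and $\varepsilon=\Gamma_n^{-1/(d-2)}$ if $d\ge5$. Since $\alpha\ge2/d$, we have $\Gamma_n^{(2)}/\Gamma_n\lesssim\varepsilon^2$, and all three terms are $O(\varepsilon)$.

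### 6.2. Lower bounds without a logarithm

Let $\mu$ have at most $n$ atoms, and test against the distance to its support. Since $p$ is bounded,

$$\mathcal W(\mu,\nu)\ge\sup_{r>0}r(1-Cnr^d)\ge cn^{-1/d}.$$

This settles the case $\theta=1/d$, apart from $d=4$, $\alpha=1/2$. Theorem 3 settles $d\ge5$, $\alpha>2/d$.

In the cases covered by Theorem 2(a) with $\theta<1/d$, Fatou's lemma reduces the claim to showing that $Z$ is not almost surely zero. The process $\mathcal G$ is non-degenerate on $A\varphi$ for every non-zero $\varphi\in C_c^\infty$. Moreover, $\mathfrak m$ is never identically zero. Indeed, for $\varphi_R(x)=|x|^2\chi(x/R)$, the function $A\varphi_R$ is Lipschitz, and

$$\mathfrak m(A\varphi_R)=-\nu(B\varphi_R)\to-\nu(|b|^2)<0\qquad(R\to\infty).$$

### 6.3. The case $d=4$, $\alpha\ge1/2$

The logarithm has the same origin as in the planar matching theorem of Ajtai *et al.* (1984). We use a Lipschitz truncation, following Ambrosio *et al.* (2019).

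Let $\varepsilon=n^{-\delta}$ and $s_n=(\ln n/\Gamma_n)^{1/2}$. The exponents $C$ in the factors $\varepsilon^{-C}$ below do not depend on $\delta$. We fix $\delta$ small enough for these factors to be absorbed.

Let $J$ be the Bessel kernel with Fourier transform $\langle z\rangle^{-3}$. For $|y|\le1$, set

$$\varphi_y=\chi(\cdot/2)\,(J*\rho_\varepsilon)(\cdot-y),\qquad T(y)=\nu_n(A\varphi_y).$$

The gradient of $J*\rho_\varepsilon$ is bounded in $L^2$ outside the unit ball. Plancherel's formula therefore gives $\nu(|\sigma^*\nabla\varphi_y|^2)\asymp\ln n$.

By (9) and (11), $T(y)=-N_n(\varphi_y)$ up to an $L^1$ error $O(\varepsilon^{-C}\ln n/\Gamma_n)=o(s_n)$. The sum of the conditional variances of the increments of $\sqrt{\Gamma_n}N_n(\varphi_y)$ equals $\nu(|\sigma^*\nabla\varphi_y|^2)$, up to an $L^1$ error

$$O\Big(\varepsilon^{-C}\big(\mathbb E\,\mathcal W(\nu_n,\nu)+\Gamma_n^{(3/2)}/\Gamma_n\big)\Big)=o(1).$$

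The sum of their third absolute moments is $O(\varepsilon^{-C}\Gamma_n^{-1/2})=o(1)$. The martingale central limit theorem (Hall and Heyde 1980) and Fatou's lemma give, for $n$ large,

$$\mathbb E\int_{|y|\le1}|T(y)|dy\ge cs_n .$$

Set

$$g=A\int_{|y|\le1}\operatorname{sign}(T(y))\,\varphi_y\,dy .$$

Then $(\nu_n-\nu)(g)=\int|T|$. The function $g$ is supported in a fixed ball. It is bounded in $W^{1,10}$, because convolution with $J$ maps $L^{10}$ into $W^{3,10}$ (Stein 1970, Chapter V).

For $\lambda\ge1$, truncate $g$ where the maximal function of $|\nabla g|$ exceeds $\lambda$ (Acerbi and Fusco 1984). This gives $g=g_1+g_2$, with both terms supported in a fixed ball, and

$$\operatorname{Lip}(g_1)\le C\lambda,\qquad\|g_2\|_{W^{1,5}}\le C/\lambda .$$

Choose $\varepsilon'=\varepsilon^{C}$ so that $g-g*\rho_{\varepsilon'}$ is 1-Lipschitz. Since $5>d$, the norm of $W^{1,5}$ controls the supremum norm. By (8), $\varphi=G(g_2*\rho_{\varepsilon'})$ satisfies

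$$\|\varphi\|_{\mathcal H_{\varepsilon'}}\le C/\lambda,\qquad|\varphi|_4\lesssim\varepsilon^{-C}.$$

Identity (9) is pathwise, so it applies to this random function. From (10) and (11), we conclude that

$$cs_n\le C\lambda\,\mathbb E\,\mathcal W(\nu_n,\nu)+Cs_n/\lambda+o(s_n).$$

Taking $\lambda$ large gives $\mathbb E\,\mathcal W(\nu_n,\nu)\gtrsim s_n$. This completes the proof of Theorem 1. $\square$

## 7. Recommendations

Under (H), with Gaussian noise and $\gamma_n=\eta_n=n^{-\alpha}$, the best exponents for approximating the whole measure are as follows.

| Dimension | Optimal $\alpha$ | Mean error |
|---|---|---|
| $d\le3$ | $\alpha=1/3$ | $n^{-1/3}$ |
| $d=4$ | $1/4\le\alpha<1/2$ | $n^{-1/4}$ |
| $d\ge5$ | $1/d\le\alpha\le2/d$ | $n^{-1/d}$ |

- The exponent $1/3$, which is best for one smooth test function, remains optimal up to dimension six. For $d\ge7$ it gives only $n^{-2/(3d-6)}$, and the steps should decrease more slowly.
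- For $d\ge4$ and $1/d<\alpha<2/d$, equal weights are asymptotically at least as good as $\eta=\gamma$, and they match an exact independent sample.
- For $d\ge3$, no higher-order or exact simulation method can improve the order of the error as long as its output is a probability measure on $n$ points.
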